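# Maximum Entropy from Minimum Description Length: A Proof by Covering and Completion

Claude

*Autonomous unpublished manuscript*

**Abstract—**Feder showed that the distribution minimizing the total code length of all sequences with admissible histograms tends to the Maximum Entropy (ME) distribution. A short proof is given that uses neither Stirling's formula nor the method of types. Its main step is to stop a random sequence slightly early and then complete it to an admissible one. The alphabet is finite, and the constraint set need not be convex or have interior points. We assume that the entropy has a unique maximizer on the closure of this set, and that admissible histograms approach it along the sample lengths considered. These conditions are tacit in the original statement, which is false if either is dropped. Both hold automatically for the set of histograms satisfying convex constraints. Under the same two conditions, the proof extends to the positive integers when the mean is bounded.

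## I. INTRODUCTION

### A. Maximum Entropy and Minimum Description Length

Suppose that all we know about a sample of length $N$ is that its histogram lies in a set $\mathcal F$. Feder [1] applied the Minimum Description Length (MDL) criterion to this situation, by choosing the memoryless code of least total length over all such samples. His theorem has two parts. The best code is designed for the average histogram of these samples. If the entropy has a unique maximizer in $\mathcal F$, this average converges to it as $N\to\infty$.

The second part needs care, since for arbitrary $\mathcal F$ it is false as printed. There may be no admissible histogram of length $N$ near the maximizer, an obstruction also noted by Grendar [2]. There may also be a second maximizer on the boundary of $\mathcal F$. We exclude these two possibilities and assume nothing else. Counterexamples for both follow the proof.

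### B. Earlier Proofs

The difficulty is to show that admissible sequences are *numerous*. Under equality constraints, a random sample from the ME distribution is usually not admissible, so the law of large numbers does not apply directly. Earlier proofs therefore estimate how often the constraints are met exactly.

Feder does this with Stirling's formula. The result is also a conditional limit theorem in the sense of van Campenhout and Cover [3], and for moment constraints Grünwald [4] derives it from the local central limit theorem. The simplest general proof known to us is the method of types ([5, Secs. 11.1 and 11.6], [6, Secs. 2.1 and 3.3]). It counts the histograms, bounds each multinomial coefficient from above and below, and weighs the resulting polynomial factors against an entropy gap. Its lower bound rests on inequalities for factorials. Csiszár's information identity [7] handles convex sets, but it still requires a lower bound on the probability of the constraint. A recent treatment of that identity takes the bound from the method of types [8, Sec. 4.1].

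We avoid such estimates. A random sample that is slightly *too short* can, with high probability, be completed so as to meet the constraints exactly. The law of large numbers then suffices. No factorial or multinomial coefficient is estimated, the histograms are never counted, and no polynomial factors arise.

The tools are classical. Counting sequences through their probabilities is Shannon's argument [9]. The finite covering by half-spaces is the one used in proofs of Cramér's theorem [6, Sec. 2.2], where the law of large numbers supplies the lower bound for *open* sets. Appending symbols to reach a prescribed composition is a familiar coding device. Our contribution is to use that device to dispense with openness, which gives the whole theorem. We have not seen the theorem proved in this way.

## II. MAXIMUM ENTROPY BY COVERING AND COMPLETION

Logarithms are natural, $0\log0=0$, and $\|\cdot\|$ is the maximum norm. In a sequence $x$ of length $N$, let $k_i(x)$ be the number of occurrences of the letter $i$. The histogram $f(x)$ has entries $k_i(x)/N$. For probability vectors $f$ and $p$, put

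$$\ell(f,p)=-\sum_i f_i\log p_i,\qquad H(f)=\ell(f,f).$$

Independent trials from $p$ give $x$ the probability

$$p(x)=e^{-N\ell(f(x),p)}. \tag{1}$$

We use Gibbs' inequality: $\ell(f,p)\ge H(f)$, with equality only for $p=f$.

A binary example shows the whole argument. Identify a histogram with its frequency of 1's, let $\mathcal F=\{1/3\}\cup[3/4,1]$, and let $N$ be a multiple of 3. Here $H(1/3)=0.636\ldots$ and $H(3/4)=0.562\ldots$. A coin of bias $3/4$ gives probability above $e^{-0.57N}$ to each sequence of frequency at least $3/4$, so there are at most $e^{0.57N}$ such sequences.

Now toss a coin of bias $1/3$ only $\lfloor0.95N\rfloor$ times. For large $N$, at least half of the time the outcome has at most $N/3$ ones, at most $2N/3$ zeros, and probability at most $e^{-0.6N}$. Hence there are at least $e^{0.6N}/2$ such outcomes, and each can be completed to a sequence of length $N$ with frequency exactly $1/3$. Almost all admissible sequences therefore have the ME frequency.

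We turn to the general statement.

***Theorem:*** *Let $\mathcal F$ be any set of probability vectors on $\{1,\dots,m\}$, and put*

$$\mathcal X_N=\{x=x_1\cdots x_N: f(x)\in\mathcal F\},\qquad L(\mathcal X_N,p)=-\sum_{x\in\mathcal X_N}\log p(x).$$

*If $\mathcal X_N$ is nonempty, the unique minimizer of $L(\mathcal X_N,\cdot)$ is*

$$\hat p_N=\frac1{|\mathcal X_N|}\sum_{x\in\mathcal X_N}f(x)
=\frac{\displaystyle\sum_k\frac{N!}{k_1!\cdots k_m!}\,\frac kN}{\displaystyle\sum_k\frac{N!}{k_1!\cdots k_m!}}, \tag{2}$$

*where $k$ runs over the integer vectors with $k/N\in\mathcal F$. Suppose further that*

*(a) $p^*$ is the only maximizer of $H$ on the closure $\overline{\mathcal F}$;*

*(b) $N\to\infty$ through lengths for which there are $y_N\in\mathcal X_N$ with $f(y_N)\to p^*$.*

*Then $\hat p_N\to p^*$.*

*Proof:* Grouping the sequences by histogram shows that the two expressions in (2) agree. By (1), $L(\mathcal X_N,p)=N|\mathcal X_N|\,\ell(\hat p_N,p)$, so the first assertion is Gibbs' inequality.

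Fix $\epsilon>0$. Let $C$ be the compact set $\{f\in\overline{\mathcal F}:\|f-p^*\|\ge\epsilon\}$, and let $B_N=\{x\in\mathcal X_N:f(x)\in C\}$. By (2),

$$\|\hat p_N-p^*\|\le\epsilon+|B_N|/|\mathcal X_N|.$$

It suffices to show that the ratio tends to zero, and we may assume that $C$ is nonempty.

*Covering.* Consider the open sets $\{f:\ell(f,p)<c\}$, where $p$ is a strictly positive probability vector and $0<c<H(p^*)$. They cover $C$, because $H(f)<H(p^*)$ on $C$ by (a), and $\ell(f,p)\to H(f)$ as $p\to f$. Take a finite subcover, with $r$ members, and let $c$ be the largest of their thresholds. By (1), each $x\in B_N$ has probability above $e^{-Nc}$ under one of $r$ fixed distributions. Hence

$$|B_N|\le re^{Nc}. \tag{3}$$

*Completion.* Choose $\theta\in(0,1)$ and $b$ with $c<b<\theta H(p^*)$. Draw a sequence $z$ of $\lfloor\theta N\rfloor$ independent letters from $p^*$. By the weak law of large numbers, $k_i(z)/N\to\theta p_i^*$ in probability, and consequently $-N^{-1}\log p^*(z)\to\theta H(p^*)$ in probability. Letters with $p_i^*=0$ are never drawn. For the others, (b) gives $k_i(y_N)/N\to p_i^*>\theta p_i^*$. So for large $N$, with probability at least $1/2$,

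$$p^*(z)\le e^{-Nb}\qquad\text{and}\qquad k_i(z)\le k_i(y_N)\ \text{ for all }i.$$

At least $e^{Nb}/2$ sequences $z$ therefore have both properties. To each of them append $k_i(y_N)-k_i(z)$ copies of every letter $i$. The resulting sequences are distinct, and they are rearrangements of $y_N$. Hence

$$|\mathcal X_N|\ge e^{Nb}/2. \tag{4}$$

Since $b>c$, (3) and (4) give $|B_N|/|\mathcal X_N|\to0$. Q.E.D.

The following remarks concern the scope of the theorem and are not used in its proof.

*Neither condition can be dropped.* We use the binary notation of the example. For $\mathcal F=\{0,1/2\}$, condition (a) holds with $p^*=1/2$, but $\hat p_N=0$ for every odd $N$.

For $\mathcal F=\{1/3\}\cup(2/3,1]$, the only maximizer in $\mathcal F$ is $1/3$, and (b) holds for $N=3n$. However,

$$\binom{3n}{2n+1}=\frac n{2n+1}\binom{3n}{n}\ge\frac13\binom{3n}{n}.$$

At least a quarter of the admissible sequences thus have frequency above $2/3$, and $\hat p_N\ge5/12$. Both counterexamples persist if $\mathcal F$ is restricted to its rational points.

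*The conditions hold in the usual cases.* If $\mathcal F$ is closed, (a) is exactly Feder's hypothesis. Condition (b) holds along the multiples of $d$ if $p^*$ is an admissible histogram of length $d$. It holds along all large $N$ if $p^*$ is a limit of interior points of $\mathcal F$, relative to the simplex.

Now let $\mathcal F$ be the set of all histograms lying in a given convex set, as with moment constraints, and suppose it is nonempty. Its closure is convex, so (a) follows from the strict concavity of $H$. If $H$ attains a maximum on $\mathcal F$, then by continuity it does so at $p^*$.

For (b), fix an admissible sequence $y$, of length $d$, with $\|f(y)-p^*\|<\epsilon$. Given $N$ with $\mathcal X_N$ nonempty, take a shortest admissible sequence $u$ whose length is congruent to $N$ modulo $d$. By convexity, the concatenation $uy\cdots y$ of length $N$ is admissible. The length of $u$ takes at most $d$ values, so this concatenation has histogram within $2\epsilon$ of $p^*$ for large $N$. As $\epsilon$ is arbitrary, (b) follows. For such sets, Feder's statement holds with no added hypothesis, along all $N$ for which $\hat p_N$ is defined.

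*Countable alphabets.* Feder asserts, without proof, an extension to countably many letters. Our argument gives it for the alphabet $\{1,2,\dots\}$, under (a) and (b), provided that $\sum_i if_i\le\mu<\infty$ throughout $\mathcal F$. In this case $\mathcal X_N$ is finite. The tail bound $\sum_{i>M}f_i\le\mu/M$ makes $\overline{\mathcal F}$ a compact set of probability vectors, each of mean at most $\mu$. Two changes are needed.

In the covering, use only those $p$ with $p_i\ge\eta/(i(i+1))$ for some $\eta>0$ and all $i$. Then $-\log p_i=o(i)$, so the series $\ell(f,p)$ converges uniformly on $\overline{\mathcal F}$. It is therefore continuous there, and $H$ is finite. The sets still cover $C$, since $p_i=(1-\eta)f_i+\eta/(i(i+1))$ gives $\ell(f,p)\le H(f)-\log(1-\eta)$.

In the completion, let $s=p_1^*+\dots+p_M^*$ and $q=(p_1^*,\dots,p_M^*)/s$. Since $sH(q)\to H(p^*)$ as $M\to\infty$, we can fix $M$ with $\theta sH(q)>b$. Draw $\lfloor\theta sN\rfloor$ letters from $q$. In probability, $k_i(z)/N\to\theta p_i^*$ for $i\le M$ and $-N^{-1}\log q(z)\to\theta sH(q)$. No other letter occurs, and (4) follows as before.

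## III. CONCLUSION

Under (a) and (b), the MDL distribution tends to the ME distribution for two reasons, both of which are statements about coding. Finitely many memoryless codes compress all admissible sequences far from $p^*$ to a rate below $H(p^*)$. The full admissible set cannot be compressed that far, because nearly every slightly shorter output of the source $p^*$ is a prefix of one of its members.

The argument does not give the explicit finite-sample factors that the method of types provides. The limit theorem does not need them, and without them the same proof also applies to a countable alphabet with bounded mean.

## REFERENCES

[1] M. Feder, "Maximum entropy as a special case of the minimum description length criterion," *IEEE Trans. Inform. Theory*, vol. IT-32, pp. 847–849, 1986.

[2] M. Grendar, "Gibbs conditioning extended, Boltzmann conditioning introduced," arXiv:math-ph/0407009, 2004.

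[3] J. M. van Campenhout and T. M. Cover, "Maximum entropy and conditional probability," *IEEE Trans. Inform. Theory*, vol. IT-27, pp. 483–489, 1981.

[4] P. Grünwald, "Entropy concentration and the empirical coding game," *Statistica Neerlandica*, vol. 62, pp. 374–392, 2008.

[5] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.

[6] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer, 1998.

[7] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, pp. 768–793, 1984.

[8] A. Balsubramani, "An information identity reveals the geometry of deviation events," arXiv:2609.38159, 2026.

[9] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, pp. 379–423 and 623–656, 1948.
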